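# Solving the All-Pairs Group Fused Lasso in Nearly Linear Time, up to a Small Distortion of Each Pair

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pairwise adaptive group fused Lasso (PAGFL) finds latent groups among $N$ panel units through a convex program with one penalty term for every pair of units. This paper gives a randomized algorithm for that program which uses $\tilde O(Np^2(\epsilon^{-2}+\chi\epsilon^{-1}))$ arithmetic operations, where $p$ is the number of slopes and $\chi$ is the joint condition number of the unit-level Gram matrices. With high probability, the output is within $\delta$ of the exact minimizer of a program in which the norm on each pair is distorted by a factor of at most $1\pm\epsilon$. The tolerance $\delta$ and the numerical range of the inputs enter only through logarithms, and no group structure is assumed. Whenever the PAGFL partition is stable under such distortions, with gaps above $\delta$, it is returned exactly. The result covers penalized least squares, penalized GMM and convex clustering with uniform or inverse-distance weights, and it has a version for arbitrary graphs. Some relaxation is needed. Under the orthogonal vectors hypothesis, deciding whether the exact PAGFL has one group takes nearly quadratic time when $p$ is of order $\log N$. When weights can only be queried, the dependence $N/\epsilon^2$ is optimal up to logarithms for $N^{-1/2}\le\epsilon\le1/40$.

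**Key Words:** *backward error, classification, convex clustering, nearly linear time, pairwise adaptive group fused Lasso, parameter heterogeneity.*

**JEL Classification:** C33, C38, C55, C61.

## 1 Introduction

Administrative and commercial panels now follow millions of workers, firms or products. Separate regressions for so many units are noisy, and a single pooled regression is rarely credible. Latent group models offer a compromise in which unknown sets of units share their slopes. The leading estimators, the K-means method of Bonhomme and Manresa (2015) and the C-Lasso of Su et al. (2016), solve nonconvex problems for each candidate number of groups. Building on Ma and Huang (2017), Mehrabani (2023) proposes the PAGFL, which is convex and does not take the number of groups as an input. Its price is a penalty with $\binom N2$ terms. Each iteration of his ADMM algorithm updates all of them, and he reports computational difficulty once $Np$ exceeds 60,000.

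The same obstacle appears in convex clustering (Hocking et al. (2011), Lindsten et al. (2011)), which is the case of identity Gram matrices. Splitting, incremental and Newton-type methods are developed by Chi and Lange (2015), Panahi et al. (2017) and Sun et al. (2021). Large problems are usually handled by deleting most pairs, which changes the estimator. Sorting gives fast exact algorithms for coordinatewise penalties with special weights (Chiquet et al. (2017), Lin et al. (2019)), but it does not extend to the Euclidean penalty. Worst-case bounds for sums of Euclidean norms are given by Xue and Ye (1997), Chin et al. (2013) and Ovsiankin (2026). These methods solve polynomially many linear systems and read every penalty term.

This paper shows that the all-pairs program can be handled in a number of operations nearly linear in $N$, far fewer than it takes to list the pairs. The notion of accuracy matters here. A relative error $\epsilon$ in the objective is an average over units, so it may leave small groups unresolved unless $\epsilon$ is of order $1/N$. We control every pair instead. Our output is, to high precision, the exact PAGFL estimator for penalties that differ from the original ones by a factor of at most $1\pm\epsilon$, pair by pair. For scalar slopes this just means that each weight has changed by such a factor. Any classification result that tolerates constant factors in the penalties therefore applies to the computed estimator with a constant $\epsilon$.

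The closest earlier results come from graph algorithms, and ours differs from them in two respects. First, Sherman (2013, 2017) and Kelner et al. (2014) use congestion approximators or oblivious routings to precondition approximate flow problems. Li et al. (2023) strengthen this to *fair cuts*, an edge-by-edge guarantee which is the scalar, two-terminal ancestor of ours. We treat vector-valued fusion with a strongly convex loss, on a graph that is never written down. Second, Alman et al. (2020) and Quanrud (2021) sparsify inverse-distance graphs without listing their edges. A sparsifier preserves the value of the penalty, whereas we need the optimality condition of every pair. We therefore draw new pairs at each iteration. To our knowledge, no nearly linear bound with pairwise accuracy was known for $p\ge2$, even on sparse graphs.

The one substantial result that we use without proof is the fast construction of congestion approximators (Räcke et al. (2014), Peng (2016), Li et al. (2025)). Our inner iteration adapts the parameter-free mirror descent of Jacobsen and Cutkosky (2022). Our outer iteration is a form of recursive regularization (Allen-Zhu (2018)), with an unsquared norm as in Ekeland (1974). What joins these tools is a reparameterization, Proposition 2, in which the fusion penalty and the squared error become separable at the same time.

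Section 2 sets out the estimators and the notion of accuracy. Section 3 states the main results, Section 4 the lower bounds, and Section 5 the algorithm. Section 6 concludes. Proofs are in the Appendix.

*Notation.* We write $[N]=\{1,\dots,N\}$ and use $\|\cdot\|$ for the Euclidean norm. Let $\operatorname{dir}(x)=x/\|x\|$, with $\operatorname{dir}(0)=0$. For $g=(g_1,\dots,g_N)$ and $A\subset[N]$, let $g(A)=\sum_{i\in A}g_i$. The symbol $\tilde O$ hides a constant and a power of $\log U$, with $U$ defined in Section 3.1. Both depend at most on the weight exponent $\kappa$. An operation is a real arithmetic operation, comparison, square root, exponential, logarithm or random draw.

## 2 Model and Penalized Estimation

### 2.1 The Model

The panel regression is
$$y_{it}=\beta_i^{0\prime}x_{it}+\mu_i+u_{it},\qquad i\in[N],\quad t=1,\dots,T,$$
with $p$ regressors and fixed effects $\mu_i$. Under a latent group structure, $\beta_i^0=\alpha_k^0$ for $i\in G_k^0$. The groups $G_1^0,\dots,G_{K_0}^0$ form an unknown partition $\mathcal G^0$ and have sizes $N_k$. Only Section 3.3 uses this structure.

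### 2.2 PLS and PGMM Estimation

Up to an additive constant, both criteria of Mehrabani (2023) can be written as
$$\sum_{i=1}^N(b_i-\dot\beta_i)'\hat Q_i(b_i-\dot\beta_i)+\frac{\lambda_1}{N}\sum_{i<j}\|\dot\beta_i-\dot\beta_j\|^{-\kappa}\|b_i-b_j\|.$$
For penalized least squares (PLS), $\dot\beta_i$ is the within estimator of unit $i$ and $\hat Q_i$ is its within Gram matrix divided by $T$. For penalized GMM (PGMM), $\dot\beta_i$ is the unit's GMM estimator and $\hat Q_i=Z_i'W_iZ_i$. Here $Z_i=T^{-1}\sum_tz_{it}\Delta x_{it}'$, the $z_{it}$ are instruments, and $W_i$ is the weighting matrix. We allow any fixed $\kappa\ge0$.

Let $\underline c>0$ be the smallest eigenvalue among the $\hat Q_i$, and put $Q_i=\hat Q_i/\underline c$ and $\lambda=\lambda_1/(2N\underline c)$. The PAGFL estimator $\hat\beta$ minimizes
$$F(b)=\ell(b)+P(b),\qquad P(b)=\sum_{i<j}w_{ij}\|b_i-b_j\|,\tag{2.1}$$
where
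$$\ell(b)=\frac12\sum_{i=1}^N(b_i-\dot\beta_i)'Q_i(b_i-\dot\beta_i),\qquad w_{ij}=\lambda\|\dot\beta_i-\dot\beta_j\|^{-\kappa}.\tag{2.2}$$
Its partition $\hat{\mathcal G}$ puts $i$ and $j$ together when $\hat\beta_i=\hat\beta_j$. The post-Lasso estimator refits the model on these groups. We take the $(\dot\beta_i,Q_i)$ as the input, which consists of order $Np^2$ numbers.

### 2.3 Pairwise Accuracy

**Definition 2.1** *Let $0\le\epsilon\le1/2$ and $0<\delta\le1$.*

*(i) A vector $b$ is $\epsilon$-exact if it minimizes $\ell(b)+\sum_{i<j}w_{ij}\|b_i-b_j\|_{ij}$ for some norms satisfying*
$$(1-\epsilon)\|x\|\le\|x\|_{ij}\le(1+\epsilon)\|x\|\qquad\text{for all }x\in\mathbb R^p\text{ and all }i<j.$$

*(ii) A vector $\check\beta$ and a partition $\check{\mathcal G}$ form an $(\epsilon,\delta)$-solution if some $\epsilon$-exact $b$ has three properties: $\|\check\beta-b\|\le\delta$; units with $b_i=b_j$ share a group of $\check{\mathcal G}$; and units that share a group have $\|b_i-b_j\|\le\delta$.*

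*(iii) The partition $\hat{\mathcal G}$ is $(\epsilon,\delta)$-stable if every $\epsilon$-exact vector induces $\hat{\mathcal G}$, with distinct values more than $\delta$ apart.*

Part (ii) is a mixed forward and backward error bound. The number $\delta$ plays the role of the tolerance that implementations of the PAGFL use to declare two estimates equal. Part (iii) is perturbation stability in the spirit of Bilu and Linial (2012).

Pairwise accuracy implies the usual kind. If $\ell\ge0$ and $b$ is $\epsilon$-exact, comparing the distorted criterion at $b$ and $\hat\beta$ gives $(1-\epsilon)F(b)\le(1+\epsilon)F(\hat\beta)$.

## 3 Properties of the Proposed Procedure

### 3.1 Assumptions

Throughout, $N\ge2$. The first two assumptions concern the PAGFL program (2.1)–(2.2).

**Assumption A.1** *The eigenvalues of every $Q_i$ lie in $[1,\chi]$.*

**Assumption A.2** *The numbers $N$, $p$, $\chi$, $1/\epsilon$ and $1/\delta$ are at most $U$. The number $\lambda$ and the distances $\|\dot\beta_i-\dot\beta_j\|$, $i\ne j$, lie in $[1/U,U]$.*

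These assumptions hold for some $\chi$ and $U$ whenever the Gram matrices are nonsingular, the preliminary estimates are distinct, and $\epsilon,\lambda>0$. The algorithm is given $\chi$ and $U$. The next three assumptions concern (2.1) with a general loss and general weights $w_{ij}\ge0$.

**Assumption B.1** *The loss $\ell$ is $1$-strongly convex. Its gradient is $\chi$-Lipschitz and can be evaluated in $\mathcal C$ operations.*

**Assumption B.2** *We are given nonempty cells $S\subset[N]$ and numbers $a_S>0$ such that*
$$w_{ij}\le\bar w_{ij}\le\Gamma w_{ij},\qquad\bar w_{ij}=\sum_{S\ni i,j}a_S,$$
*for all $i\ne j$ and some $\Gamma\ge1$. For units sharing a cell, $w_{ij}/\bar w_{ij}$ can be evaluated in $\tilde O(p)$ operations. Let $M=N+\sum_S|S|$.*

**Assumption B.3** *A starting value $\beta^{(0)}$ is given. The numbers $M$, $p$, $\Gamma$, $\chi$, $1/\epsilon$, $1/\delta$, $a_S$, $1/a_S$ and $F(\beta^{(0)})-\min F$ are at most $U$.*

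Assumption B.1 does not require the loss to be quadratic or separable across units. Assumption B.2 asks only for a crude description of the weights, since $\Gamma$ affects the running time and not the accuracy. Any graph with $m$ listed edges satisfies it with $\Gamma=1$ and $M=N+2m$, by taking the edges as cells.

### 3.2 Running Time

Our main result is the following.

**Theorem 3.1** *Under Assumptions A.1 and A.2, the algorithm of Section 5 uses*
$$\tilde O\big(Np^2(\epsilon^{-2}+\chi\epsilon^{-1})\big)$$
*operations and, with probability $1-O(1/U)$, returns an $(\epsilon,\delta)$-solution of the PAGFL program. If the $Q_i$ are diagonal, $Np^2$ can be replaced by $Np$.*

The probability refers only to the algorithm's own draws. For fixed $\epsilon$ and $\chi$, the cost is the size of the input times logarithmic factors. This holds whatever the number, sizes and separation of the groups, and also when there are no groups. Theorem 3.1 is a case of a more general statement.

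**Theorem 3.2** *Under Assumptions B.1–B.3, the algorithm of Section 5 uses*
$$\tilde O\big((Mp+\mathcal C)(\Gamma^2\epsilon^{-2}+\chi\Gamma\epsilon^{-1})\big)$$
*operations and, with probability $1-O(1/U)$, returns an $(\epsilon,\delta)$-solution of (2.1).*

In particular, Theorem 3.2 covers vector total variation denoising on any graph, and the network Lasso of Hallac et al. (2015) with a loss satisfying Assumption B.1. The bound does not involve the diameter, degrees or spectral gap of the graph.

### 3.3 Classification and the Post-Lasso Estimator

The next statement is immediate from Definition 2.1.

**Corollary 3.3** *In Theorem 3.1 or 3.2, if $\hat{\mathcal G}$ is $(\epsilon,\delta)$-stable, then $\check{\mathcal G}=\hat{\mathcal G}$ with probability $1-O(1/U)$. The post-Lasso estimator is then computed exactly.*

Stability can fail, for instance at a value of $\lambda$ where two groups merge, and the algorithm does not test for it. It does hold with a constant $\epsilon$ when the groups are well separated. Let $K_0\ge2$ and $J=\min_{k\ne l}\|\alpha_k^0-\alpha_l^0\|$. Let $N_*$ be the smallest group size exceeding one, with $N_*=N$ if there is none.

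**Theorem 3.4** *Let $\kappa>0$, $\epsilon=1/2$ and $\delta<J/2$. Suppose that, with probability approaching one as $(N,T)\to\infty$, Assumption A.2 holds, the eigenvalues of all $\hat Q_i$ lie in a fixed compact subset of $(0,\infty)$, and $\max_i\|\dot\beta_i-\beta_i^0\|\le r_{NT}$. If*
$$\frac{\lambda_1}{J^{\kappa+1}}\to0,\qquad\frac{N}{N_*}\Big(\frac{r_{NT}}J\Big)^\kappa\to0,\qquad\frac{Nr_{NT}^{\kappa+1}}{N_*\lambda_1}\to0,$$
*then, with probability approaching one, $\hat{\mathcal G}$ is $(\epsilon,\delta)$-stable and $\check{\mathcal G}=\hat{\mathcal G}=\mathcal G^0$. On that event the computed post-Lasso estimator equals the oracle estimator that knows the groups.*

The number of groups may diverge, and singleton groups are allowed. The proof is the usual dual certificate argument (Panahi et al. (2017), Sun et al. (2021)). Its role here is to show that $\epsilon$ need not shrink with $N$.

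### 3.4 Choosing the Tuning Parameter

A small change in $\lambda$ is itself a small distortion of every pair. A short grid therefore covers the whole continuous path.

**Corollary 3.5** *Under Assumptions A.1 and A.2, a list of $O(\epsilon^{-1}\log U)$ pairs $(\check\beta,\check{\mathcal G})$ can be computed in $\tilde O(Np^2(\epsilon^{-3}+\chi\epsilon^{-2}))$ operations such that, with probability $1-O(1/U)$, it contains an $(\epsilon,\delta)$-solution for every $\lambda\in[1/U,U]$.*

The list thus contains every PAGFL partition that is $(\epsilon,\delta)$-stable somewhere in this range. An information criterion can then be minimized over the list.

## 4 Lower Bounds

The orthogonal vectors hypothesis states that for every $\nu>0$ there is a $C$ with the following property. Given two sets of $n$ vectors in $\{0,1\}^d$, $d=\lceil C\log n\rceil$, no bounded-error algorithm decides in time $O(n^{2-\nu})$ whether some vector of the first set is orthogonal to some vector of the second. It follows from the randomized strong exponential time hypothesis (Williams (2005)).

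**Theorem 4.1** *Assume the orthogonal vectors hypothesis, and let $\kappa=2$, $Q_i=I_p$ and $\nu>0$. Neither of the following tasks has a bounded-error algorithm whose running time is $N^{2-\nu}$ times a polynomial in $p$ and the largest bit length of an input number:*

*(i) deciding whether $\hat{\mathcal G}$ has one group;*

*(ii) computing an $(\epsilon,\delta)$-solution, with $\epsilon$ and $\delta$ given in binary.*

*The hard instances have $p=O(\log N)$.*

So the distortion in Theorem 3.1 cannot be removed in general, and its cost cannot be made polylogarithmic in $1/\epsilon$. The reduction recovers counts of distances from kernel sums, as in Alman et al. (2020) and Alman and Guan (2024). The next bound is unconditional.

**Theorem 4.2** *Let $p=1$, $N$ be even, $\ell(b)=\frac12\sum_i(b_i-10Ni)^2$ and $N^{-1/2}\le\epsilon\le1/40$. Suppose that the weights $w_{ij}\in\{1,2\}$ are available only through queries. Any algorithm that returns an $(\epsilon,1)$-solution with probability at least $0.9$ on every such input makes $\Omega(N/\epsilon^2)$ queries in the worst case.*

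These instances satisfy Assumption B.2 with a single cell and $\Gamma=2$, so Theorem 3.2 is optimal for them up to logarithms. We do not claim that $\epsilon^{-2}$ is optimal for inverse-distance weights.

## 5 Computation and Algorithm

### 5.1 Sampling the Pairs

**Proposition 1** *Under Assumption A.2, one can construct in $\tilde O(Np)$ operations cells that, with probability at least $1-1/U$, satisfy Assumption B.2 for the weights in (2.2), with $M=\tilde O(N)$, $\Gamma=\tilde O(1)$ and $|\log a_S|=O(\log U)$.*

From now on we work under Assumptions B.1–B.3. Random weights $\hat w$ are drawn as follows. Arrange the members of each cell $S$ on a circle, and draw $\tau$ uniformly from $\{0,\dots,|S|-1\}$. If $\tau\ne0$, pair each $i\in S$ with the member $j$ that is $\tau$ places ahead, and add $a_S|S|w_{ij}/(2\bar w_{ij})$ to $\hat w_{ij}=\hat w_{ji}$. At most $M$ pairs are drawn.

Each ordered pair of distinct members of $S$ is drawn with probability $1/|S|$. Each member occurs in at most two of the cell's pairs. Hence $\mathbb E\hat w_{ij}=w_{ij}$, and for every draw and every $A\subset[N]$,
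$$\sum_{i\in A,\,j\notin A}\hat w_{ij}\le c(A):=\sum_Sa_S|S|\min\{|S\cap A|,|S\setminus A|\}.\tag{5.1}$$
Taking expectations gives the same bound for $w$.

### 5.2 Reparameterization

The algorithm moves whole sets of units at once. Let $\rho=U^{-C_0}$ for a large absolute constant $C_0$, and put $c_A=c(A)+\rho$.

**Proposition 2** *In $\tilde O(M)$ operations one can compute a list $\mathcal A$ of nonempty subsets of $[N]$, with repetitions allowed, and the numbers $c_A$, such that each unit belongs to at most $D=\tilde O(1)$ sets. With probability $1-O(1/U)$, every $h\in\mathbb R^{Np}$ has a representation $h_i=\sum_{A\ni i}u_A$ with*
$$\Psi(u):=\sum_{A\in\mathcal A}\big(c_A\|u_A\|+|A|\|u_A\|^2\big)\le B\big(P(h)+\|h\|^2+N\rho^2\big),\tag{5.2}$$
*where $B\ge1$ is a known bound with $B=\tilde O(\Gamma)$.*

The representation is nonlinear in $h$. It is used only in the analysis.

### 5.3 The Algorithm

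1. **Initialization.** Compute $\mathcal A$. Set $L=\lceil14\log_2U\rceil$, $\eta=\epsilon/L$, $\theta=124B/\eta$,
$$\Lambda=\log\big(1+\theta\max_Ac_A/\rho\big),\qquad\bar s=\lceil\theta(\theta\Lambda+5\chi D)\rceil,$$
and define the following functions, which have a closed form:
$$\sigma_A(x)=\int_0^x\min\Big\{\frac{\rho}{\theta c_A}e^{t/(\theta c_A)},\ \frac1{4\chi D|A|}\Big\}\,dt.$$

2. **Iterations.** In round $k=1,\dots,L$, set $v_A=0$ for all $A$, and repeat the following steps $\bar s$ times.

   (a) Put $z_A=\sigma_A(\|v_A\|)\operatorname{dir}(v_A)$ and $b_i=\beta_i^{(k-1)}+\sum_{A\ni i}z_A$.

   (b) Draw new weights $\hat w$ and compute
   $$\gamma_i=\nabla_i\ell(b)+\sum_{j\ne i}\hat w_{ij}\Big[\operatorname{dir}(b_i-b_j)+\eta\sum_{l=0}^{k-1}\operatorname{dir}\big(b_i-b_j-\beta_i^{(l)}+\beta_j^{(l)}\big)\Big].$$

   (c) Replace $v_A$ by $v_A-g_A$, where $g_A=\gamma(A)+30\theta^{-1}c_A\operatorname{dir}(z_A)$.

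   Let $\beta^{(k)}$ be the average of the $\bar s$ vectors $b$ of the round.

3. **Classification.** Return $\check\beta=\beta^{(L)}$. Divide $\mathbb R^p$ into cubes of side $\delta/\sqrt p$ with a uniformly random shift. Group together the units whose $\check\beta_i$ lie in the same cube.

Round $k$ approximately minimizes
$$F_k(b)=F(b)+\eta\sum_{l=0}^{k-1}P(b-\beta^{(l)}).$$
The added terms force geometric convergence, yet together they alter the subgradient of each pair by at most $\epsilon w_{ij}$. Let $F_0=F$ and $\Delta_k=F_k(\beta^{(k)})-\min F_k$.

**Proposition 3** *If (5.2) holds, then, conditionally on everything before round $k$,*
$$\mathbb E\Delta_k\le\tfrac12\Delta_{k-1}+N\rho^2+\rho\sum_Ac_A.$$

## 6 Conclusion

Pairwise fusion need not have a quadratic cost. For well-conditioned Gram matrices and a fixed small distortion of each pair, the PLS and PGMM programs, and their paths in the tuning parameter, can be solved to high precision in a number of operations nearly linear in the input. Stable partitions are recovered exactly.

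The results are theoretical. The logarithmic factors are large, we have not analyzed rounding errors, and we report no implementation. Theorem 4.1 lets $p$ grow, so it leaves open whether the undistorted program can be solved to high accuracy in nearly linear time for fixed $p$.

## Appendix: Proofs

A family of sets is laminar if any two members are nested or disjoint. For a graph $H$ with edge capacities, let $\operatorname{cap}(A)$ be the total capacity of the edges leaving $A$. For a scalar or vector function $x$ on its vertices, let $\mathrm{TV}_H(x)=\sum_{\{a,a'\}}\operatorname{cap}_{aa'}\|x_a-x_{a'}\|$, the sum being over edges.

**Fact** (Räcke et al. (2014) with Peng (2016); Li et al. (2025)). *Let $H$ be a connected undirected graph with $m$ edges and integer capacities in $[1,W]$. A randomized algorithm running in time $m\,\mathrm{polylog}(mW)$ returns, with probability at least $1/2$, a laminar family $\mathcal L$ of vertex sets with two properties. Each vertex belongs to $\mathrm{polylog}(mW)$ sets. Every real demand vector $d$ that sums to zero and has $|d(A)|\le\operatorname{cap}(A)$ for all $A\in\mathcal L$ can be routed by a flow that loads each edge by at most $\alpha=\mathrm{polylog}(mW)$ times its capacity.*

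Scaling and rounding extend this to positive real capacities whose ratios are at most $W$, at the cost of a constant factor in $\alpha$. Omit the empty and full sets from $\mathcal L$. Summation by parts along the flow then gives, for all real $x$ and all $d$ summing to zero,
$$\sum_ad_ax_a\le\alpha\,\mathrm{TV}_H(x)\max_{A\in\mathcal L}\frac{|d(A)|}{\operatorname{cap}(A)}.\tag{A.1}$$

### Proof of Proposition 1

Multiply the $\dot\beta_i$ by a $q\times p$ matrix of independent $N(0,9/(4q))$ entries, where $q$ is a large multiple of $\log U$. By the chi-square tail bound and a union bound over pairs (the Johnson–Lindenstrauss lemma), the images $x_i$ satisfy
$$\|\dot\beta_i-\dot\beta_j\|\le\|x_i-x_j\|\le2\|\dot\beta_i-\dot\beta_j\|$$
for all pairs, with probability at least $1-1/U$.

We use shifted grids, as in Chan (1998). For each power of two $r\in[1/U,4U]$ and each $k=0,\dots,q$, divide $\mathbb R^q$ into half-open cubes of side $(q+1)r$, shifted by $kr(1,\dots,1)$. The units in each occupied cube form a cell with $a_S=\lambda(4/r)^\kappa$. There are $O(\log^2U)$ grids, and each unit lies in one cell per grid. So $M=\tilde O(N)$, the cells can be found by sorting, and $\bar w_{ij}$ is obtained by comparing two short lists.

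Fix a pair, and let $r$ be the smallest power of two exceeding $\|x_i-x_j\|$. In each coordinate at most one multiple of $r$ lies between the two points, so that coordinate separates them for at most one shift. There are $q$ coordinates and $q+1$ shifts, so the pair shares a cell at this scale. Since $r\le4\|\dot\beta_i-\dot\beta_j\|$, that cell has $a_S\ge w_{ij}$.

Conversely, if the pair shares a cell at some scale $r$, then $\|\dot\beta_i-\dot\beta_j\|\le(q+1)^{3/2}r$. Hence $a_S\le4^\kappa(q+1)^{3\kappa/2}w_{ij}$. Summing over the grids gives $\Gamma=\tilde O(1)$. ∎

### Proof of Proposition 2

*Step 1: construction.* Put $t_k=2^k\rho$ for $k=0,\dots,k_*$, where $k_*$ is the first index with $t_{k_*}\ge\max_ic_{\{i\}}$. Since $c(A)\le UM^2\le U^3$, we have $k_*=O(\log U)$.

The graph $H_k$ has a vertex for each unit, a vertex for each cell, and a root $o$. Join each cell $S$ to each of its members with capacity $a_S|S|$. Join each unit to $o$ with capacity $t_k$. The graph is connected, has $M$ edges, and has capacity ratios $U^{O(1)}$.

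Run the algorithm of the Fact $\lceil2\log_2U\rceil$ times on each $H_k$, discarding runs that exceed its time or overlap bound. With probability $1-O(1/U)$, each $k$ has a successful run. In each family, replace the sets containing $o$ by their complements, add all singletons other than $\{o\}$, and remove duplicates. The sets containing $o$ form a chain, so the family stays laminar and each vertex stays in $\tilde O(1)$ sets. Inequality (A.1) remains true for a successful run.

Let $\mathcal A$ consist of the nonempty sets $A^\circ=A\cap[N]$ from all these families, together with one further copy of each singleton. The counts $|S\cap A^\circ|$, and hence all $c_{A^\circ}$, are found in $\tilde O(MD)$ operations.

*Step 2: vector values.* Fix $k$ and a successful family $\mathcal L$. Let $x$ and $d$ be $\mathbb R^p$-valued functions on the vertices. Suppose that $x_o=0$, that $d$ sums to zero, and that $\|d(A)\|\le\operatorname{cap}(A)$ for all $A\in\mathcal L$.

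Take $\xi\sim N(0,I_p)$ and $Z=\max_A|\xi'd(A)|/\operatorname{cap}(A)$. Then $\mathbb Ee^{Z^2/4}\le\sqrt2|\mathcal L|$, so $\mathbb EZ^2\le4\log(2|\mathcal L|)$. Applying (A.1), and then the Cauchy–Schwarz inequality on each edge,
$$\sum_ad_a'x_a=\mathbb E\sum_a(\xi'd_a)(\xi'x_a)\le\alpha\,\mathbb E\big[Z\,\mathrm{TV}_{H_k}(\xi'x)\big]\le\alpha'\,\mathrm{TV}_{H_k}(x),$$
where $\alpha'=2\alpha\sqrt{\log(2|\mathcal L|)}=\tilde O(1)$.

The minimum of $\sum_A\operatorname{cap}(A)\|u_A\|$ over all representations $x_a=\sum_{A\ni a}u_A$ is a norm on $\{x:x_o=0\}$. Its dual unit ball is the set of $d$ just considered. So some representation satisfies
$$\sum_{A\in\mathcal L}\operatorname{cap}(A)\|u_A\|\le\alpha'\,\mathrm{TV}_{H_k}(x).\tag{A.2}$$

*Step 3: bounded vectors.* Let $x\in\mathbb R^{Np}$ have $\max_i\|x_i\|\le t_k$. Extend it to $H_k$ by the mean over $S$ at each cell $S$, and by zero at $o$. Then
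$$\mathrm{TV}_{H_k}(x)\le\sum_Sa_S\sum_{i,j\in S}\|x_i-x_j\|+t_k\sum_i\|x_i\|\le2\Gamma P(x)+t_k\sum_i\|x_i\|.$$

Let $\Pi_k$ be the projection of $\mathbb R^p$ onto the centered ball of radius $t_k$. Take the representation in (A.2), and replace each $u_A$ by
$$\Pi_k\Big(\sum_{A'\supseteq A}u_{A'}\Big)-\Pi_k\Big(\sum_{A'\supsetneq A}u_{A'}\Big).$$
By laminarity, the new sum at a vertex $a$ telescopes to $\Pi_k(x_a)=x_a$. As $\Pi_k$ is $1$-Lipschitz, (A.2) still holds. In addition, now $\|u_A\|\le2t_k$.

Whichever side of $A$ a cell vertex is on, at least $\min\{|S\cap A^\circ|,|S\setminus A^\circ|\}$ of its edges are cut. Since $o\notin A$, it follows that $\operatorname{cap}(A)\ge c(A^\circ)+t_k|A^\circ|$. For nonempty $A^\circ$ this gives $c_{A^\circ}\le\operatorname{cap}(A)$ and $|A^\circ|\|u_A\|\le2\operatorname{cap}(A)$. Therefore $x$ has a representation on the sets coming from $\mathcal L$ with
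$$\Psi(u)\le3\alpha'\Big(2\Gamma P(x)+t_k\sum_i\|x_i\|\Big).\tag{A.3}$$

*Step 4: general vectors.* Write $h=\sum_{k=0}^{k_*}h^k+r$, where
$$h_i^0=\Pi_0h_i,\qquad h_i^k=\Pi_kh_i-\Pi_{k-1}h_i\quad(k\ge1),\qquad r_i=h_i-\Pi_{k_*}h_i.$$
Then $\|h_i^k\|\le t_k$ and $P(h^k)\le2P(h)$. For $k\ge1$, $h_i^k\ne0$ implies $t_k\le2\|h_i\|$. Also $\sum_k\|h_i^k\|\le\|h_i\|$. Hence
$$\sum_kt_k\|h_i^k\|\le\rho^2+2\|h_i\|^2.$$
Represent each $h^k$ by (A.3), using a family from $H_k$. Represent $r$ on the extra singletons. If $r_i\ne0$, then $\|h_i\|>c_{\{i\}}$, so this last part adds at most $2\|h\|^2$ to $\Psi$. The parts use different entries of the list, so their costs add. This proves (5.2) with $B=O(\alpha'\Gamma(k_*+1))$. ∎

### Proof of Proposition 3

*Step 1: distance to the new minimizer.* Let $b^*$ minimize $F_k$, and put $h=b^*-\beta^{(k-1)}$. By strong convexity,
$$\min F_{k-1}+\eta P(h)+\tfrac12\|h\|^2\le F_k(b^*)+\tfrac12\|h\|^2\le F_k(\beta^{(k-1)})=F_{k-1}(\beta^{(k-1)}).$$
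Since $\eta\le1/2$, we get $P(h)+\|h\|^2\le\Delta_{k-1}/\eta$. By (5.2), $h$ has a representation $u$ with
$$\Psi(u)\le B\big(\Delta_{k-1}/\eta+N\rho^2\big).\tag{A.4}$$

*Step 2: the potential.* The derivative $\sigma_A'$ is nondecreasing, and for $x,t\ge0$,
$$\sigma_A'(x)=\min\Big\{\frac{\sigma_A(x)+\rho}{\theta c_A},\frac1{4\chi D|A|}\Big\},\qquad\sigma_A'(x+t)\le e^{t/(\theta c_A)}\sigma_A'(x).\tag{A.5}$$
Let $\Phi_A(v)=\int_0^{\|v\|}\sigma_A(x)\,dx$. This function is convex, and $\nabla\Phi_A(v_A)=z_A$. The eigenvalues of its Hessian are $\sigma_A'(\|v\|)$ and $\sigma_A(\|v\|)/\|v\|$, and the second is at most the first. Hence the remainder
$$R_A(g)=\Phi_A(v_A-g)-\Phi_A(v_A)+g'z_A$$
is convex in $g$ and is at most $\frac12\|g\|^2\sigma_A'(\|v_A\|+\|g\|)$.

*Step 3: one iteration.* Split $g_A=f_A+e_A$, where $e_A=(\nabla\ell(b)-\nabla\ell(b^*))(A)$.

The bracket in step (b) is antisymmetric in $i,j$ and has norm at most $2$. Pairs inside $A$ therefore cancel, and by (5.1) the sampled terms contribute at most $2c_A$ to $\|f_A\|$. The vector $-\nabla\ell(b^*)$ is a subgradient of $F_k-\ell$. It has the same antisymmetric form with $w$ in place of $\hat w$, so $\|\nabla\ell(b^*)(A)\|\le2c_A$. As $\theta\ge100$, we obtain $\|f_A\|\le5c_A$.

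By convexity and (A.5),
$$\begin{aligned}R_A(g_A)&\le\tfrac12R_A(2f_A)+\tfrac12R_A(2e_A)\\&\le25c_A^2e^{10/\theta}\sigma_A'(\|v_A\|)+\frac{\|e_A\|^2}{4\chi D|A|}\\&\le\frac{30}\theta c_A(\|z_A\|+\rho)+\frac{\|e_A\|^2}{4\chi D|A|}.\end{aligned}$$
Each unit lies in at most $D$ sets, so $\sum_A\|e_A\|^2/|A|\le D\|\nabla\ell(b)-\nabla\ell(b^*)\|^2$. Convexity and smoothness of $\ell$, followed by the subgradient property of $-\nabla\ell(b^*)$, give
$$\frac{\|\nabla\ell(b)-\nabla\ell(b^*)\|^2}{2\chi}\le\ell(b)-\ell(b^*)-\nabla\ell(b^*)'(b-b^*)\le F_k(b)-F_k(b^*).$$
Consequently
$$\sum_AR_A(g_A)\le\frac{30}\theta\sum_Ac_A(\|z_A\|+\rho)+\frac12\big(F_k(b)-F_k(b^*)\big).\tag{A.6}$$

Given the past, $\mathbb E\gamma$ is a subgradient of $F_k$ at $b$. Also $\sum_A\gamma(A)'(z_A-u_A)=\gamma'(b-b^*)$. So, given the past,
$$\mathbb E\sum_Ag_A'(z_A-u_A)\ge F_k(b)-F_k(b^*)+\frac{30}\theta\sum_Ac_A(\|z_A\|-\|u_A\|).\tag{A.7}$$

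*Step 4: summation.* Index the iterations of the round by $s$, and let $\bar v_A$ be the final value of $v_A$. Telescoping gives
$$\sum_sg_A^{s\prime}(z_A^s-u_A)=u_A'\bar v_A-\Phi_A(\bar v_A)+\sum_sR_A^s(g_A^s).\tag{A.8}$$
For every $v$, we have $u_A'v-\Phi_A(v)\le\|u_A\|\sigma_A^{-1}(\|u_A\|)$. By (A.5),
$$\sigma_A^{-1}(x)\le\theta c_A\log(1+x/\rho)+4\chi D|A|x\le\theta c_A\Lambda+5\chi D|A|x.$$
The second step uses $1+x/\rho\le(1+\theta c_A/\rho)(1+x/(\theta c_A))$. Thus
$$\sum_A\big[u_A'\bar v_A-\Phi_A(\bar v_A)\big]\le(\theta\Lambda+5\chi D)\Psi(u)\le\bar s\,\Psi(u)/\theta.$$

Sum (A.8) over $A$ and take expectations, which are finite because a round has finitely many outcomes. Insert (A.6) and (A.7). The terms in $\|z_A^s\|$ cancel, leaving
$$\frac12\sum_s\mathbb E\big[F_k(b^s)-F_k(b^*)\big]\le\frac{\bar s}\theta\Psi(u)+\frac{30\bar s}\theta\sum_Ac_A(\|u_A\|+\rho).$$
By convexity of $F_k$, it follows that $\mathbb E\Delta_k\le62\theta^{-1}(\Psi(u)+\rho\sum_Ac_A)$. The claim follows from (A.4) and $\theta=124B/\eta$. ∎

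### Proof of Theorem 3.2

Condition on (5.2). We have $\sum_Ac_A\le2NDU^3$, and $D$ is polynomial in $\log(U/\rho)$. For $C_0$ large enough, therefore, $N\rho^2+\rho\sum_Ac_A\le U^{-12}/4$. Proposition 3 gives
$$\mathbb E\Delta_L\le2^{-L}U+U^{-12}/2\le U^{-12}.$$
Let $b$ be the minimizer of $F_L$. Strong convexity gives $\mathbb E\|\check\beta-b\|\le\sqrt2U^{-6}$, so $\|\check\beta-b\|\le\delta$ with probability $1-O(1/U)$.

The random grid separates some $\check\beta_i$ from the corresponding $b_i$ with probability at most
$$\frac{\sqrt p}{\delta}\,\mathbb E\sum_{i,l}|\check\beta_{il}-b_{il}|\le\frac{p\sqrt N}\delta\sqrt2\,U^{-6}=O(1/U).$$
If it does not, both partition properties in Definition 2.1(ii) hold, because the cubes have diameter $\delta$.

It remains to show that $b$ is $\epsilon$-exact. The first-order condition for $F_L$ is
$$\nabla_i\ell(b)+\sum_{j\ne i}w_{ij}(s_{ij}+e_{ij})=0,\qquad i\in[N].\tag{A.9}$$
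Here $s_{ij}$ and $e_{ij}$ are antisymmetric, $s_{ij}$ is a subgradient of $\|\cdot\|$ at $b_i-b_j$, and $\|e_{ij}\|\le L\eta=\epsilon$.

If $b_i=b_j$, set $\|x\|_{ij}=(1+\epsilon)\|x\|$. Otherwise $s_{ij}=\operatorname{dir}(b_i-b_j)$, and we set
$$\|x\|_{ij}^2=\big((s_{ij}+e_{ij})'x\big)^2+\|x-s_{ij}s_{ij}'x\|^2.$$
The triangle inequality in $\mathbb R^2$ shows that this norm differs from $\|x\|$ by at most $|e_{ij}'x|\le\epsilon\|x\|$. Since $(s_{ij}+e_{ij})'s_{ij}>0$, its gradient at $b_i-b_j$ is $s_{ij}+e_{ij}$. In both cases, then, $s_{ij}+e_{ij}$ is a subgradient of $\|\cdot\|_{ij}$ at $b_i-b_j$. So (A.9) is the first-order condition of the distorted program, and $b$ is $\epsilon$-exact.

Finally, there are $L\bar s=\tilde O(\Gamma^2\epsilon^{-2}+\chi\Gamma\epsilon^{-1})$ iterations, each costing $\tilde O(Mp)+\mathcal C$ operations. Initialization and classification cost $\tilde O(Mp)$. ∎

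### Proofs of Theorem 3.1 and Corollary 3.5

Use the cells of Proposition 1 and start at $\beta^{(0)}=\dot\beta$. The initial gap is at most $P(\dot\beta)\le U^{O(1)}$. Thus Assumptions B.1–B.3 hold with $U$ replaced by a fixed power of itself. The gradient costs $O(Np^2)$ operations, or $O(Np)$ for diagonal $Q_i$. Theorem 3.1 follows from Theorem 3.2.

For the corollary, run the algorithm with accuracy $\epsilon/3$ at each $\lambda^{[k]}=(1+\epsilon/3)^k/U$ in $[1/U,U]$. Replace $U$ by a fixed power of itself, so that all runs succeed with probability $1-O(1/U)$. If $\lambda^{[k]}\le\lambda\le(1+\epsilon/3)\lambda^{[k]}$, multiply the distorted norms of run $k$ by $\lambda^{[k]}/\lambda$. The resulting distortion lies between $(1-\epsilon/3)/(1+\epsilon/3)\ge1-\epsilon$ and $1+\epsilon/3$. Run $k$ is therefore an $(\epsilon,\delta)$-solution at $\lambda$. ∎

### Proof of Theorem 3.4

Write $r=r_{NT}$ and $f=\frac32\lambda N(2/J)^\kappa$. With probability approaching one, $\chi$ is bounded and $\lambda$ has exact order $\lambda_1/N$. The rate conditions then give
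$$\chi r+f\le J/4,\qquad8\chi^2(r+f)(2r)^\kappa\le\lambda N_*.\tag{A.10}$$
Weights between groups are at most $\lambda(2/J)^\kappa$, and weights within groups are at least $\lambda(2r)^{-\kappa}$.

Fix any norms with distortion at most $1/2$. Minimize the distorted criterion over vectors that are constant on the true groups, and call the values $\alpha_k$. The first-order condition provides subgradients of the between-group terms whose total $e_i$ at unit $i$ has $\|e_i\|\le f$, and such that the vectors
$$q_i=Q_i(\alpha_k-\dot\beta_i)+e_i,\qquad i\in G_k^0,$$
sum to zero in each group. It follows that $\|\alpha_k-\alpha_k^0\|\le\chi r+f\le J/4$ and $\|q_i\|\le2\chi^2(r+f)$.

For distinct $i,j\in G_k^0$, put $t_{ij}=(q_j-q_i)/N_k$. Then $q_i+\sum_jt_{ij}=0$, and $\|t_{ij}\|\le w_{ij}/2$ by (A.10). So $t_{ij}$ is a subgradient of $w_{ij}\|\cdot\|_{ij}$ at zero. The restricted minimizer is therefore the unique unrestricted minimizer, and its values are at least $J/2$ apart.

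This holds for all admissible norms, including the undistorted ones. Hence $\hat{\mathcal G}=\mathcal G^0$ is stable, and Corollary 3.3 applies. ∎

### Proof of Theorem 4.1

Take an orthogonal vectors instance. Encode each bit of a vector in the first set by $0\mapsto001$, $1\mapsto111$. In the second set, use $0\mapsto011$, $1\mapsto000$. Append a coordinate equal to $0$ in the first set and to an integer $h\in\{6d,\dots,7d\}$ in the second. Use the resulting $N=2n$ points as the $\dot\beta_i$, so that $p=3d+1$.

Squared distances within a set lie in $[1,3d]$. A cross pair with inner product $k$ has squared distance $h^2+d+2k\in[h^2,2h^2]$. Let $n_k$ be the number of such pairs, $\bar\beta$ the mean of all points, and $A$ the first set. Define
$$W_h=\sum_{k=0}^d\frac{n_k}{h^2+d+2k},\qquad v=\sum_{i\in A}(\dot\beta_i-\bar\beta),\qquad\lambda_*=\frac{\|v\|}{W_h}.$$
Then $nh/2\le\|v\|\le nh/\sqrt2$ and $h^3/(2n)\le\lambda_*\le\sqrt2h^3/n$.

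*Above $\lambda_*$.* For $i\in A$ and $j\notin A$, put $t_{ij}=-t_{ji}=v\|\dot\beta_i-\dot\beta_j\|^{-2}/W_h$. Let $q_i$ be $\dot\beta_i-\bar\beta$ minus the sum of these cross terms at unit $i$. The $q_i$ sum to zero within each set, and $\|q_i\|\le2\sqrt2h\le3h$. Within a set, put $t_{ij}=(q_i-q_j)/n$. Its norm is at most $6h/n\le\lambda_*/(3d)$, because $h^2\ge36d$.

We now have $\sum_jt_{ij}=\dot\beta_i-\bar\beta$, with $\|t_{ij}\|\le\lambda_*\|\dot\beta_i-\dot\beta_j\|^{-2}$ for all pairs. Hence, if $(1-\epsilon)\lambda\ge\lambda_*$, the only $\epsilon$-exact vector is the pooled vector $(\bar\beta,\dots,\bar\beta)$.

*Below $\lambda_*$.* For any $\epsilon$-exact $b$, summing the first-order conditions over $A$ gives
$$\Big\|\sum_{i\in A}(b_i-\bar\beta)\Big\|\ge\|v\|-(1+\epsilon)\lambda W_h.$$
A minimizer with one group must be the pooled vector. Taking $\epsilon=0$, we see that $\hat{\mathcal G}$ has one group exactly when $\lambda\ge\lambda_*$. For $\epsilon>0$ and $(1+\epsilon)\lambda\le(1-\epsilon)\lambda_*$, the distance from $b$ to the pooled vector is at least $\epsilon\|v\|/\sqrt n\ge3\epsilon$. An $(\epsilon,\epsilon)$-solution therefore distinguishes this case from $(1-\epsilon)\lambda\ge\lambda_*$.

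*Recovery of $n_0$.* With an algorithm for either task, bisection finds $\lambda_*$, and hence $W_h$, to relative error $O(\epsilon)$ in $O(\log(1/\epsilon))$ steps. The number $W_h\le n^2$ is an integer multiple of $1/\prod_k(h^2+d+2k)$. It is thus determined exactly for a choice with $\log(1/\epsilon)=O(d\log d+\log n)$.

As $h$ runs over its $d+1$ values, $[1/(h^2+d+2k)]$ is a nonsingular Cauchy matrix. Solving this system gives $n_0$, the number of orthogonal pairs. Including majority votes, we make polylogarithmically many calls on numbers of polylogarithmic length. The total time would be $n^{2-\nu}\,\mathrm{polylog}(n)$ for every fixed $C$, contrary to the hypothesis. ∎

### Proof of Theorem 4.2

Let $N=2n$. Every $\epsilon$-exact $b$ has $|b_i-10Ni|\le3N$, so $b_1<\dots<b_N$. Its first-order condition then gives
$$\Big|b_i-10Ni-\sum_{j\ne i}w_{ij}\operatorname{sign}(j-i)\Big|\le2\epsilon N.\tag{A.11}$$
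Draw independent fair signs $\varsigma_1,\dots,\varsigma_n$. For $i\le n<j$, let the $w_{ij}-1$ be conditionally independent Bernoulli variables with mean $1/2+20\epsilon\varsigma_i$. Set all other weights to one.

By (A.11), an $(\epsilon,1)$-solution determines $X_i=\sum_{j>n}(w_{ij}-1)$ to within $4\epsilon n+1\le6\epsilon n$. By Chebyshev's inequality, $X_i$ differs from $n/2+20\epsilon n\varsigma_i$ by $14\epsilon n$ or more with probability at most $1/392$. So each sign can be guessed from the output with probability at least $0.89$.

The signs are independent. By Fano's inequality, their mutual information with the query answers, given the algorithm's own draws, is therefore $\Omega(n)$. By the chain rule, each new query adds at most the Kullback–Leibler divergence of $\mathrm{Bernoulli}(1/2\pm20\epsilon)$ from $\mathrm{Bernoulli}(1/2)$, which is at most $1600\epsilon^2$. Hence $\Omega(N/\epsilon^2)$ queries are needed. ∎
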